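# Tight hardness and constant-ratio approximation of the Probabilistic $p$-Center problem under Pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Probabilistic $p$-Center problem under Pressure (Min P$p$CP), $p$ shelters are placed in an edge-weighted graph before a fire breaks out on a random vertex. The goal is to minimize the expected length of the longest evacuation. Demange, Haddad and Murat proved that no ratio below $56/55$ can be guaranteed on subgrids unless P = NP. They also obtained the ratio $4\overline{deg}(G)+2$ for lengths in $[\ell,2\ell]$, where $\overline{deg}(G)$ is the average degree. We show that the approximation threshold on subgrids with unit lengths is exactly 2. Every smaller ratio is NP-hard, and $2+\varepsilon$ is achievable on all planar graphs of bounded degree and bounded length ratio. When the subgrid only has degrees 2 and 3, we raise the lower bound to $3/2$. Finally, we give a 7-approximation for arbitrary graphs and arbitrary lengths, which answers a question of the same authors.

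## 1. Introduction

Min P$p$CP was proposed in [DHM18] as a model for locating wildfire shelters. Vertices represent zones, and edge lengths represent traveling times. A fire makes one zone impassable, and the people in that zone may start fleeing in the worst direction. Without the fire, the problem is Min $p$-Center, whose best polynomial-time ratio is 2 unless P = NP [HS85, HN79].

Much less is known for Min P$p$CP. Ratios below $20/19$ are NP-hard on planar graphs of degree 2 or 3 [DHM18]. Demange, Haddad and Murat [DHM20] proved the lower bound $56/55$ on subgrids, which model landscapes divided into squares. Their algorithm has ratio $4\overline{deg}(G)+2$ when all lengths are within a factor 2 of each other. They asked for narrower gaps and for approximation results with general lengths. We know of no later improvement of these bounds.

Section 2 gives the definitions and basic properties. Section 3 proves the lower bounds, and Section 4 presents two algorithms. Table 1 summarizes the results. A lower bound $\alpha$ means that no constant ratio smaller than $\alpha$ is achievable unless P = NP.

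| Instance class | Previous lower and upper bounds | Lower bound (Th. 1) | Upper bound |
|---|---|---|---|
| Subgrids, lengths 1 | $56/55$ and $18$ | **2** | **2 + ε** (Th. 2) |
| Subgrids of degree at most 3, lengths 1 or 2 | $56/55$ and $14$ | **2** | **2 + ε** (Th. 2) |
| Subgrids of degree 2 or 3, lengths 1 | $56/55$ and $14$ | **3/2** | **2 + ε** (Th. 2) |
| Any graph, lengths in $[\ell,2\ell]$ | $20/19$ and $4\overline{deg}(G)+2$ | **2** | **7** (Th. 3) |
| Bounded degree, any lengths | $20/19$ and none | **2** | **5** (Th. 3) |
| Any graph, any lengths | $20/19$ and none | **2** | **7** (Th. 3) |

*Table 1. The new bounds are in bold.*

## 2. The Probabilistic $p$-Center problem under Pressure

### 2.1. Definition of the problem

An instance is a connected graph $G=(V,E)$ with $n$ vertices and positive rational lengths $\ell_{uv}$, together with an integer $p$. We may assume $2\le p<n$. We write $d$ for distances in $G$, $d^s$ for distances in $G-s$, and $u\sim s$ for adjacency. For $C\subseteq V$, the notation $d^s(v,C)$ stands for $d^s(v,C\setminus\{s\})$.

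In *scenario* $s$, the vertex $s$ is on fire. The evacuation distance of $v\neq s$ is $d^s(v,C)$. The evacuation distance of $s$ is $0$ if $s\in C$, and $\max_{u\sim s}(\ell_{su}+d^s(u,C))$ otherwise. The *evacuation radius* $r^s(C)$ is the largest evacuation distance. Min P$p$CP asks for a set $C$ with $|C|\le p$ minimizing
$$\mathbb E(C)=\frac1n\sum_{s\in V}r^s(C).$$
The optimal value is denoted by OPT. The ordinary radius $r(C)=\max_v d(v,C)$ satisfies $r(C)\le r^s(C)$ for every $s$. Adding a shelter increases none of these quantities.

### 2.2. Related work

The variant that minimizes $\max_s r^s(C)$ is studied in [DGHM20]. If the scenarios may carry unrelated metrics, three scenarios already rule out any finite ratio [CCS25]. An algorithm must therefore use the way in which the scenarios are related.

For Min $p$-Center on planar graphs, there are bicriteria schemes that slightly exceed both the radius and the number of centers [EKM14, FKS19]. Our planar algorithm uses classical tools from this area: Baker's shifting [Bak94] and portals on shortest-path separators [Tho04]. It must in addition respect the budget $p$ exactly and evaluate distances in the graphs $G-s$.

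Both of our algorithms use maximal families of disjoint balls, following Hochbaum and Shmoys [HS85, HS86]. The treatment of articulation components by zones in Subsection 4.1 comes from Algorithm 1 of [DHM20]. A gap of $3/2$ created by long paths also appears in [JKVW25], for Min $p$-Center on general unweighted graphs.

### 2.3. Feasible solutions

We call $C$ *safe* if $\mathbb E(C)<\infty$, and *feasible* if moreover $|C|\le p$. An *articulation component* is a component of $G-a$, where $a$ is an articulation point. An inclusion-minimal one is called a *MAC*.

**Proposition 1** ([DHM20], Lemmas 1 and 2 and Proposition 1). *The MACs are the articulation components containing no articulation point, and they are pairwise disjoint. A set is safe if and only if it has at least two vertices and meets every MAC.*

Feasibility of an instance is thus easy to test, and our algorithms assume it.

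### 2.4. Further notations

A *subgrid* is a finite induced subgraph of the square grid. We write $B(v,R)=\{w:d(v,w)\le R\}$. A set is *$t$-separated* if its pairwise distances exceed $t$. The *local cost* of scenario $s$ is
$$g_s(C)=\max_{u\sim s}\big(d^s(u,C)+\ell_{su}[s\notin C]\big),$$
where the bracket is 1 if $s\notin C$ and 0 otherwise. It lies between the evacuation distance of $s$ and $r^s(C)$.

Part (b) below is a coarse form of the estimate behind Proposition 2 of [DHM20].

**Lemma 1.** *Let $C$ be safe and $s\in V$.*

*(a) For $v\ne s$, either $d^s(v,C)=d(v,C)$, or both $d(v,s)\le d(v,C)$ and $d^s(v,C)\le d(v,C)+g_s(C)$.*

*(b) If degrees are at most $\Delta$ and lengths lie in $[1,\Lambda]$, then $r^s(C)\le K\,r(C)$, where $K=(\Delta+1)(\Lambda+2)$.*

**Proof.** (a) If a shortest path from $v$ to $C$ contains $s$, follow it up to the vertex $u$ preceding $s$. Then use $d^s(u,C)\le g_s(C)$.

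(b) Let $r=r(C)$. The case $C=V$ is trivial, so assume $r\ge1$. Take a shortest-path forest rooted at $C$. Deleting $s$ detaches at most $\Delta$ subtrees from $C$, each of diameter at most $2r$.

From a vertex of these subtrees, follow a path to $C$ in $G-s$ until it first leaves their union. Shortcut it so that it crosses each subtree at most once, and finish along the forest. Allowing one more edge for the people on $s$, we get $r^s(C)\le\Delta(2r+\Lambda)+r+\Lambda\le Kr$. ∎

## 3. Hardness results

### 3.1. Global blueprint of the proof

We start from a graph whose optimal radius is hard to approximate. We attach a long tail that contains almost all vertices and has two properties. It needs a known number of shelters, and a fire in it does not increase the radius. For the intended solution, $\mathbb E(C)$ is then close to $r(C)$. Since $\mathbb E(C)\ge r(C)$ for all solutions, the gap is preserved.

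We use the NP-hardness of Min Dominating Set on planar cubic graphs [KYK80] and of Min Vertex Cover on planar graphs [GJS76]. The optimal values $\gamma$ and $\tau$ are additive over components, so the graphs may be assumed connected.

### 3.2. A transformation into subgrids

**Lemma 2.** *Given a connected planar graph $H$ of degree at most 3, one can compute a polynomially bounded integer $b$ with the following property. For each $m\ge1$ there are even integers $\lambda_e\le bm$ such that, for any integers $0\le j_e\le m^2$, replacing each edge $e$ by a path with $\lambda_e+2j_e$ edges gives a subgrid. The construction takes time polynomial in $|V(H)|$ and $m$.*

**Proof.** Draw $H$ in a grid of polynomial size, with edges as internally disjoint grid paths [TT89]. Scale the drawing by $20m$. This gives a subgrid and defines the $\lambda_e$.

On each edge, choose one scaled unit segment, say from $(0,0)$ to $(20m,0)$. For $0\le i<m$, replace the part between $(8m+4i,0)$ and $(8m+4i+2,0)$ by the other three sides of a rectangle of height $h_i\in\{0,\dots,m\}$. This adds $2\sum h_i$ edges. The vertical sides are at distance at least 2 from each other, and the detours are far from all other segments. Hence the subgraph remains induced. ∎

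Inserting three vertices on an edge increases $\gamma$ by exactly one. With $m=2$, all path lengths can be made congruent to 1 modulo 3. We recover the known fact that Min Dominating Set is NP-hard on connected subgrids of degree 2 or 3 (see [CCJ90, DHM20]).

### 3.3. Relations between Min P$p$CP and dominating sets

The next lemma is essentially Lemma 5 of [DHM20].

**Lemma 3.** *In a triangle-free graph with unit lengths and minimum degree at least 2, a dominating set $C$ satisfies $r^s(C)\le2$ for every $s$.*

**Proof.** If $s\notin C$, then $C$ dominates $G-s$ and the bound follows. Let $s\in C$, and let $v\ne s$ be dominated only by $s$. Another neighbor $w$ of $v$ is not adjacent to $s$. Hence $d^s(w,C)\le1$ and $d^s(v,C)\le 2$. ∎

Let $F$ be a connected subgrid of degree 2 or 3 with $f$ vertices, let $1\le t\le f$, and let $M\ge3$. Translate $F$ so that the leftmost vertex $o$ of its top row is $(0,0)$. This vertex has degree 2.

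**Transformation 1.** Add $u_1=(0,1)$, $u_2=(0,2)$ and the chain of squares
$$c_i=(i,i+3)\ \ (0\le i\le M),\qquad a_i=(i,i+2),\quad b_i=(i-1,i+3)\ \ (1\le i\le M).$$
In the resulting subgrid, $a_i$ and $b_i$ are adjacent exactly to $c_{i-1}$ and $c_i$. All lengths are 1, and $p=t+M+1$.

**Lemma 4.** *If $\gamma(F)\le t$, then $\mathrm{OPT}\le1+(f+6)/(3M)$. Otherwise $\mathrm{OPT}\ge2$.*

**Proof.** Add $u_2,c_1,\dots,c_M$ to a dominating set of $F$ of size at most $t$. The resulting set $C$ is dominating, so all evacuation radii are at most 2 by Lemma 3.

Let $i\ge2$. Both neighbors of $a_i$ and of $b_i$ are shelters. Every neighbor of the shelter $c_i$ is adjacent to a second shelter. Thus $r^s(C)=1$ for $s\in\{a_i,b_i,c_i\}$, and only $f+6$ scenarios remain.

Conversely, suppose $|C|\le p$ and $\mathbb E(C)<2$. Then $C$ is dominating. We claim that it has at least $M+1$ vertices among $u_2$ and the chain. For this count, replace $u_2$ by $c_0$ if $u_2\in C$; the chain remains dominated.

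Consider a maximal run of $j$ consecutive vertices $c_i$ that are not chosen. If $j=1$, a neighbor of that vertex is chosen. If $j\ge2$, all $2(j-1)\ge j$ vertices $a_i,b_i$ inside the run are chosen. Different runs have disjoint neighborhoods, which proves the claim.

So at most $t$ shelters lie in $V(F)\cup\{u_1\}$. Replacing $u_1$ by $o$ if necessary gives $\gamma(F)\le t$. ∎

**Transformation 2.** Add to $F$ the vertices $u_i=(0,i)$ for $1\le i\le M$ and the leaves $w_i=((-1)^i,i)$ for $2\le i\le M$. The result is a subgrid of degree at most 3. Give length 2 to $ou_1$ and to the edges of $F$, and length 1 to the other edges. Set $p=t+M-1$.

**Lemma 5.** *If $\gamma(F)\le t$, then $\mathrm{OPT}\le2+32(f+3)/M$. Otherwise $\mathrm{OPT}\ge4$.*

**Proof.** Add all leaves to a dominating set of $F$ of size at most $t$. The resulting set $C$ has radius at most 2. It is safe: in every scenario, the vertices of $F$ reach a shelter by Lemma 3, and each $u_i$ reaches a leaf or $F$.

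For $s\in\{u_i,w_i\}$ with $i\ge3$, we have $r^s(C)\le2$, since every $u_j$ with $j\ge2$ carries a leaf. The other $f+3$ scenarios cost at most 32 each by Lemma 1(b).

Conversely, a feasible set contains all $M-1$ leaves, and these are at distance at least 4 from $F$. Each $u_i$ is at distance at least 4 from $F-o$. If the radius is less than 4, replacing the shelters $u_i$ by $o$ therefore gives a dominating set of $F$ of size at most $t$. ∎

### 3.4. Unit lengths and degrees 2 or 3

Let $J$ be a connected planar graph with at least one edge, and let $1\le t\le|V(J)|$. Fix an integer $k\ge3$.

A *mesh* has as vertices the triples of non-negative integers with sum $k$. Two triples are adjacent if one is obtained from the other by moving one unit between coordinates. The distance from $(x_1,x_2,x_3)$ to the $i$-th corner is $k-x_i$.

**Transformation 3.**

1. Replace each edge $uv$ of $J$ by a mesh with two corners identified with $u$ and $v$. The third corner is the *apex* of $uv$.
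2. Attach a path $z_0,\dots,z_{k+M-1}$, where $z_0\in V(J)$. Add a leaf to each of $z_k,\dots,z_{k+M-1}$. Call this planar graph $H_0$, and its distance $d_0$.
3. Replace each vertex $x$ by a cycle with $\max(3,\deg x)$ vertices, called its *ring*. Attach the edges of $x$ to distinct ring vertices in planar order. The resulting graph $H$ is planar with degrees 2 and 3.
4. Apply Lemma 2 with $m=b|E(H)|$, and put $Q=2m^2$. Turn each edge inherited from $H_0$ into a path with exactly $Q$ edges, and take $j_e=0$ on ring edges.

We obtain a subgrid $G$ of degree 2 or 3. All lengths are 1, and $p=t+M$.

The rings have total length at most $Q$. Hence the distance between vertices on the rings of $x$ and $y$ lies between $Qd_0(x,y)$ and $Q(d_0(x,y)+1)$. Every vertex is within $Q/2$ of a ring.

**Lemma 6.** *For a suitable polynomially bounded $M$, if $\tau(J)\le t$, then $\mathrm{OPT}\le(k+3)Q$. Otherwise $\mathrm{OPT}\ge(3k/2-1)Q$.*

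**Proof.** The part of $G$ coming from the meshes is connected, bridgeless and of degree at most 3, so it is 2-connected. The MACs are this part and the $M$ leaf rings, each without its attachment vertex.

Given a vertex cover of size at most $t$, put a shelter on the ring of each of its vertices and on each leaf ring, avoiding the articulation points. This set $C$ is feasible. Every vertex of $H_0$ is within distance $k$ of the cover or of a leaf, so $r(C)\le(k+3/2)Q$.

Delete the ring of $z_k$, and call *tail* the component containing the ring of $z_{k+1}$. Let $s$ be in the tail. Vertices outside the tail keep their routes of length at most $(k+3/2)Q$ to the cover or to the first leaf. A tail vertex $v\ne s$ lies on a simple path of length at most $4Q$ between the shelters of two consecutive leaves. One of the two directions along this path avoids $s$. Hence $r^s(C)\le(k+2)Q$.

The tail has at least $(M-1)Q$ vertices. The rest has at most $hQ$ vertices, where $h=O(k^2|E(J)|)$ does not depend on $M$. Each of those scenarios costs at most $12(k+2)Q$ by Lemma 1(b). Taking $M=12(k+2)h+1$ gives $\mathbb E(C)\le(k+3)Q$.

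Conversely, let $C$ be feasible with $r(C)<(3k/2-1)Q$. Map each shelter to a vertex of $H_0$ whose ring is nearest. Every apex is at $d_0$-distance less than $3k/2$ from some image. At least $M$ shelters map to leaves, which are farther than $2k$ from all apexes. So at most $t$ images serve the apexes.

For such an image $x$, let $u$ be a nearest vertex of $J$. The vertices of $J$ are pairwise at $d_0$-distance at least $k$, so all the others are at distance at least $k/2$ from $x$. If an edge $e$ is not incident to $u$, then $x$ is outside its mesh. Any path from $x$ to the apex of $e$ then has length at least $k/2+k$. The vertices $u$ therefore form a vertex cover of size at most $t$. ∎

### 3.5. The theorem

**Theorem 1.** *Let $\varepsilon>0$. Unless P = NP, Min P$p$CP has no polynomial-time approximation with ratio*

*(a) $2-\varepsilon$ on subgrids with unit lengths;*

*(b) $2-\varepsilon$ on subgrids of degree at most 3 with lengths in $\{1,2\}$;*

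*(c) $3/2-\varepsilon$ on subgrids of degree 2 or 3 with unit lengths.*

**Proof.** For (a) and (b), use Lemmas 4 and 5 with $M$ a sufficiently large constant multiple of $f/\varepsilon$. For (c), use Lemma 6 with a constant $k$ such that $(3k/2-1)/(k+3)>3/2-\varepsilon$. In each case the construction is polynomial, and the stated ratio would distinguish the two outcomes. ∎

## 4. Approximation results

Fix an optimal solution $C^*$. The algorithms use one or two unknown radii, each of which is a distance in $G$. We try all possible values and return the best feasible set found. It suffices to analyze the correct guess.

### 4.1. An optimal ratio on planar graphs of bounded degree

In this subsection $G$ is planar, its degrees are at most $\Delta\ge2$, and its lengths lie in $[1,\Lambda]$. Constants in $O(\cdot)$ depend only on $\Delta$ and $\Lambda$, and those in $O_\varepsilon(\cdot)$ also on $\varepsilon$. We take $\varepsilon$ small in terms of $\Delta$ and $\Lambda$. The constant of Lemma 1 satisfies $K\ge3\Lambda+6$.

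We first restrict the possible shelter locations. We then cut the graph into slabs, paying a factor 2 in radius near the cuts but using no additional shelter. Finally we run a dynamic program on a hierarchy of separators. The separators contain only $O(\varepsilon n)$ vertices, so Lemma 1(b) allows us to neglect fires on them.

#### 4.1.1. Few candidate locations

For each MAC $A$, fix a vertex $y_A\in A$ adjacent to its articulation point. Let $R_0=r(C^*)\ge1$.

**Lemma 7.** *Given $R_0$, one can compute sets $I_0$ and $N$ such that:*

- *each vertex of $I_0$ is $y_A$ for a MAC with $|A|\le\varepsilon R_0$;*
- *$|N|=O(n/(\varepsilon^2R_0))$;*
- *some feasible $C_1$ with $I_0\subseteq C_1\subseteq I_0\cup N$ has $r(C_1)\le2R_0$ and $\mathbb E(C_1)\le\mathrm{OPT}+O(\varepsilon R_0)$.*

**Proof.** Put $\delta=\varepsilon R_0$ and $\eta=\varepsilon^2R_0$. If $\eta<1$, take $I_0=\emptyset$ and $N=V$. Assume $\eta\ge1$. For $t\le R_0$, a $t$-separated set has $O(n/t)$ vertices, because the balls of radius $t/2$ around them are disjoint and have $\Omega(t)$ vertices each.

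Call a MAC *small* if it has at most $\delta$ vertices, and *large* otherwise. At most $n/\delta$ MACs are large. Let $I_0$ consist of the $y_A$ for small $A$. Let $N$ consist of a maximal $\eta$-separated set, the $y_A$ for large $A$, and two arbitrary vertices.

A maximal $\delta$-separated set, together with all $y_A$ and one more vertex if needed, is safe. Its value is at most $K\delta<\mathrm{OPT}$, so it has more than $p$ vertices. Therefore
$$p-|I_0|=O(n/\delta).\tag{1}$$

*Moving shelters inside small MACs.* In each small MAC with $y_A\notin C^*$, exchange $y_A$ with a shelter of $A$. Let $\sigma$ be the resulting permutation of $V$, and $C_0=\sigma(C^*)$. Each shelter moves by at most $\Lambda\delta$ along a path inside its MAC. We claim that
$$r^{\sigma(s)}(C_0)\le r^s(C^*)+O(\delta)\quad\text{for all }s.\tag{2}$$
This is immediate if $s$ is in no small MAC.

Now let $v$ belong to a small MAC $A$ with articulation point $a$. Since $v$ is not an articulation point, $G[A\cup\{a\}]-v$ is connected. A path through $v$ can thus be rerouted at extra cost at most $\Lambda\delta$. It follows that $|r^v(C)-r(C\setminus\{v\})|=O(\delta)$ for every safe $C$. Apply this to $(C^*,s)$ and to $(C_0,\sigma(s))$. Since $C_0\setminus\{\sigma(s)\}=\sigma(C^*\setminus\{s\})$, we obtain (2).

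*Moving the other shelters.* Move each $c\in C_0\setminus I_0$ to $N$ along a path of length at most $\eta$. If $c$ lies in a large MAC $A$ and the path leaves $A$, stop at the articulation point and go to $y_A$ instead. If only one shelter remains, add another vertex of $N$. The resulting set $C_1$ is feasible, and $r(C_1)\le R_0+O(\delta)\le2R_0$.

By (1), these walks contain $O(\eta n/\delta)=O(\varepsilon n)$ vertices. A scenario on a walk costs $O(R_0)$ by Lemma 1(b). Any other scenario satisfies $r^s(C_1)\le r^s(C_0)+\eta+\Lambda$. Summing and using (2) completes the proof. ∎

From now on $R=r(C_1)\ge1$. We have $R_0/K\le R\le2R_0$, where the first inequality follows from $R_0\le\mathrm{OPT}\le\mathbb E(C_1)\le KR$.

#### 4.1.2. Cutting without additional shelters

We build disjoint connected sets called *zones*, each containing a *representative*. Consider a MAC $A$ with articulation point $a$.

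- If $A\subseteq B(a,R)$, its zone is $A$, represented by $y_A$.
- Otherwise choose $x\in A$ with $d(x,a)>R$. The zone is $B(x,R)\subseteq A$, represented by $x$.

These are the *MAC zones*. Then, as long as some ball $B(x,R)$ misses all zones, add it as a zone represented by $x$. Let $S$ be the set of representatives, and $Z_x$ the zone of $x$. Since $\Lambda\varepsilon R_0\le R$, we have $I_0\subseteq S$.

Every zone meets $C_1$. Moreover,
$$d(v,Z_x)\le R\ \Longrightarrow\ d(v,x)\le2R.\tag{3}$$
For a ball this is clear. In the first case above, both $v$ and $x$ are within $R$ of $a$. By maximality and (3), every vertex is within $2R$ of $S$.

Fix a vertex $o$ and let $q=\lceil1/\varepsilon\rceil$. For $j\in\{0,\dots,q-1\}$, partition $V$ into *slabs* according to the value of
$$\left\lfloor\frac{d(o,v)+jR}{qR}\right\rfloor .$$
Let $\partial$ be the set of endpoints of edges joining different slabs. If $d(v,\partial)\le2KR$, then $d(o,v)+jR$ is within $2KR+\Lambda$ of a multiple of $qR$. For each $v$, this happens for $O(1)$ values of $j$. We can thus choose $j$ so that only $O(\varepsilon n)$ vertices are within $2KR$ of $\partial$.

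Let $S'=\{x\in S:d(x,\partial)\le3R\}$ and $I=I_0\cup S'$. Call $v$ *inner* if $d(v,S')>2R$.

**Lemma 8.** *There is a set $C'$ with $I\subseteq C'\subseteq I\cup N$ and $|C'|\le p$ that meets all zones and has the following properties.*

*(a) Every inner vertex has a path to $C'$ of length at most $R$ inside its slab.*

*(b) Let $d(s,\partial)>2KR$. If $s\in C_1$, then $s\in C'$. Each $u\sim s$ has a path to $C'$ of length $d^s(u,C_1)\le KR$ that avoids $s$ and lies in the slab of $s$.*

**Proof.** For $x\in S'$, choose $c_x\in C_1\cap Z_x$, taking $c_x=x$ when possible. Obtain $C'$ from $C_1$ by replacing each $c_x$ by $x$. The zones are disjoint, so the size does not increase. No vertex of $I_0$ is lost, and all zones are still met.

By (3), no $c_x$ is within $R$ of an inner vertex $v$. Also $d(v,\partial)>R$, since otherwise a representative within $2R$ of $v$ would belong to $S'$. This proves (a).

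Every $c_x$ is within $5R$ of $\partial$. In (b), a shortest path from $u$ to $C_1$ in $G-s$ has length at most $r^s(C_1)\le KR$. Its vertices, and $s$ itself, are thus at distance more than $KR-\Lambda\ge5R$ from $\partial$. This proves (b). ∎

#### 4.1.3. The dynamic program

The following lemma uses standard separator arguments and is proved in the Appendix.

**Lemma 9.** *One can compute a binary tree of depth $O(\log n)$ whose nodes are subsets of $V$. Its root is $V$, each internal node is partitioned by its children, and:*

*(a) each leaf contains at most $\lceil\varepsilon^{-4}\rceil$ vertices of $N$;*

*(b) each node $Y$ has $O(1)$ associated paths of $G$, called fences, of length at most $qR$;*

*(c) every edge inside a slab with exactly one end in $Y$ has an end on a fence of $Y$;*

*(d) the set $D$ of all fence vertices has size $O(\varepsilon n)$.*

On each fence choose $O(\varepsilon^{-2})$ *portals*, so that every vertex of the fence is within $\varepsilon R$ of a portal along the fence. Call a scenario $s$ *good* if $s\notin D$ and $d(s,\partial)>2KR$. All but $O(\varepsilon n)$ scenarios are good.

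Each internal node $Y$ receives labeled subsets of $Y$, called *tests*, of two kinds.

- For each child $Y'$, each portal $z$ of a fence of $Y'$, and each multiple $\lambda$ of $\varepsilon R$ in $[0,(K+1)R]$, there is a *distance test*
$$U(Y',z,\lambda)=\{c\in Y':d_{G[Y'\cup D]}(z,c)\le\lambda\}.$$
- Each MAC zone that misses $I$ and is contained in $Y$, but in neither child, is a *MAC test*.

A node has $O_\varepsilon(1)$ tests. To see this for MAC tests, note that a zone missing $I$ misses $\partial$, so it lies in one slab. Being connected and split between the children, it meets one of their fences. A simple path that meets a MAC has an end in it, so each fence meets at most two MACs.

A *plan* consists of a set $C$ and a family $\mathcal A$ of tests. We require $I\subseteq C\subseteq I\cup N$ and $|C|\le p$, that $\mathcal A$ contain all MAC tests, and that $C$ meet all MAC zones and all tests of $\mathcal A$.

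Let $F$ be a leaf, $s\in F\setminus D$ and $u\sim s$. Define the *estimate*
$$e^s(u)=\min\Big\{d^s(u,C\cap F),\ \min\big(d^s(u,z)+\lambda\big)\Big\}.$$
The inner minimum ranges over the tests $U(Y',z,\lambda)\in\mathcal A$ for which $Y'$ is the sibling of a node on the path from the root to $F$. For $v\in F$, define $e(v)$ in the same way with $d$ in place of $d^s$.

These siblings partition $V\setminus F$. In particular $s\notin Y'\cup D$, so
$$d^s(u,C)\le e^s(u),\qquad d(v,C)\le e(v).\tag{4}$$
A plan is *valid* if $e(v)\le R+3\varepsilon R$ for all inner $v$. Its *cost* is
$$\sum_{s\text{ good}}\max\Big\{R,\ \max_{u\sim s}\big(e^s(u)+\ell_{su}[s\notin C]\big)\Big\}.$$

**Lemma 10.** *Some valid plan has cost at most $n(\mathbb E(C_1)+3\varepsilon R)$.*

**Proof.** Take $C'$ together with all tests that it meets. Let $s\in F$ be good and $u\sim s$. Let $P$ be the path of Lemma 8(b), with length $L$ and endpoint $c\in C'$. We show that $e^s(u)\le L+3\varepsilon R$.

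This is clear if $c\in F$. Otherwise $c$ belongs to a sibling $Y'$. Add $s$ at the beginning of $P$, and consider the last edge entering $Y'$. By Lemma 9(c), one end $w$ of this edge is on a fence of $Y'$. Since $s\notin D$, the vertex $w$ lies on $P$.

Let $L_1$ and $L_2$ be the lengths of $P$ before and after $w$. The second part lies in $Y'\cup D$. Take a portal $z$ within $\varepsilon R$ of $w$ along the fence. The fence avoids $s$, so $d^s(u,z)\le L_1+\varepsilon R$. Also $c\in U(Y',z,\lambda)$ for some $\lambda\le L_2+2\varepsilon R$. This gives the bound.

The same argument, applied to the path of Lemma 8(a), proves validity. Finally, the term of a good scenario is at most $\max\{R,g_s(C_1)\}+3\varepsilon R\le r^s(C_1)+3\varepsilon R$. ∎

**Lemma 11.** *A valid plan of minimum cost can be computed in polynomial time.*

**Proof.** The validity conditions and the cost terms of a leaf $F$ depend only on $C\cap F$ and on the tests selected at its ancestors.

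A state is a tuple $(Y,\mathcal B,\mathcal O,k)$. Here $\mathcal B$ is the family of tests selected at the proper ancestors of $Y$. The subfamily $\mathcal O\subseteq\mathcal B$ must be met by $C\cap Y$, and $|C\cap Y|\le k$. Its value $f(Y,\mathcal B,\mathcal O,k)$ is the least total cost of the good scenarios of $Y$, subject to the conditions in the subtree of $Y$.

At a leaf, enumerate the at most $2^{\lceil\varepsilon^{-4}\rceil}$ choices of $C\cap Y$. Check the budget, the tests of $\mathcal O$, the MAC zones contained in $Y$, and validity. At an internal node with children $Y_1,Y_2$,
$$f(Y,\mathcal B,\mathcal O,k)=\min\sum_{i=1}^2f(Y_i,\mathcal B\cup\mathcal T,\mathcal O_i,k_i).$$
The minimum is over the families $\mathcal T$ of tests of $Y$ containing its MAC tests, the partitions $\mathcal O\cup\mathcal T=\mathcal O_1\sqcup\mathcal O_2$, and the splits $k_1+k_2=k$.

Each selected test is passed down to a leaf where it is checked. Conversely, in any plan, a selected test can be passed to a child containing a shelter that meets it. So the optimum is $f(V,\emptyset,\emptyset,p)$. A path from the root carries $O_\varepsilon(\log n)$ tests, so there are $n^{O_\varepsilon(1)}$ states and transitions. ∎

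**Theorem 2.** *For fixed $\Delta$, $\Lambda$ and $\varepsilon>0$, Min P$p$CP has a polynomial-time $(2+\varepsilon)$-approximation on planar graphs of degree at most $\Delta$ with lengths in $[\ell,\Lambda\ell]$.*

**Proof.** Scale so that $\ell=1$. Let $C$ come from a valid plan of minimum cost, and add a vertex if $|C|<2$. Then $C$ is feasible. By (4), inner vertices are within $R+3\varepsilon R$ of $C$. The other vertices are within $2R$ of $S'\subseteq C$. Hence $r(C)\le2R$.

Let $s$ be good. A vertex within $2R$ of $s$ is at distance more than $2KR-5R>2R$ from $S'$, so it is inner. Lemma 1(a) now gives
$$r^s(C)\le R+3\varepsilon R+\max\{R,g_s(C)\}.$$
By (4), the sum of the last terms over the good scenarios is at most the cost of the plan. The other $O(\varepsilon n)$ scenarios cost at most $2KR$ each. Lemma 10 yields
$$\mathbb E(C)\le\mathbb E(C_1)+R+O(\varepsilon R)\le(2+O(\varepsilon))\,\mathrm{OPT},$$
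because $R\le\mathbb E(C_1)\le(1+O(\varepsilon))\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. ∎

**Corollary 1.** *Unless P = NP, the infimum of the polynomial-time approximation ratios is exactly 2 on subgrids with unit lengths. The same holds on subgrids of degree at most 3 with lengths in $[\ell,2\ell]$.*

### 4.2. A constant ratio for arbitrary graphs and lengths

We now drop all assumptions on $G$ and set $R=r(C^*)$. The ratio $\mathbb E(C)/r(C)$ is unbounded in this setting [DHM20], so a small radius is not enough. We cover $G$ by shallow trees and express each scenario, approximately, as a condition on the children of the burning vertex.

#### 4.2.1. Cells and anchors

Compute a $2R$-separated set $S$ that cannot be enlarged by adding a vertex or by replacing one vertex with two. At most $n$ such improvements are needed.

Assign each vertex to its nearest point of $S$, breaking ties by a fixed order. This partitions $V$ into *cells*. The cell $X$ of $x\in S$ contains $B(x,R)$. It also contains a path of length at most $2R$ from each of its vertices to $x$.

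Write $d_X$ for distances in $G[X]$, and let
$$U_X=\{v\in X:\ B(v,R)\subseteq X\text{ and }d(v,S\setminus\{x\})>2R\}.$$
This set contains $x$. Any two of its vertices are within $2R$ of each other, since otherwise they could replace $x$.

A pair of *anchors* $(c,c')$ of $X$ is obtained as follows. Choose $c\in B(x,R)$. Let $y$ be the first vertex of $U_X$ maximizing $d_X(y,c)$, and choose $c'\in B(y,R)$. The anchors lie in $X$ and may coincide. Since $r(C^*)=R$, some pair of anchors is contained in $C^*$.

Given the anchors, let $T$ be a shortest-path tree of $G[X]$ rooted at $c$. Its depth is at most $3R$. For $s\in X$, let $T_s$ be the subtree rooted at $s$, and put
$$W_s=\{v\in T_s\setminus\{s\}:d_X(v,s)\le R\}.$$
For $v\in T_s$, the distance $d_X(v,s)$ is realized in $T$. The sets $W_s\cap T_a$, for the children $a$ of $s$, are the *blocks* of $s$. Each has diameter at most $2R$ in $G-s$.

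**Lemma 12.** *Suppose that $C$ contains the chosen anchors of every cell. Then $d^s(v,C)\le4R$ whenever $v\notin W_s\cup\{s\}$.*

**Proof.** Let $X$ be the cell of $s$. A vertex outside $T_s$ reaches the root of its own cell within $3R$ while avoiding $s$. It remains to consider $v\in T_s$ with $d_X(v,s)>R$.

If $B(v,R)\not\subseteq X$, take a path of length at most $R$ from $v$ to another cell, and stop when it first leaves $X$. This path avoids $s$, so $d^s(v,C)\le R+3R$.

Assume now that $B(v,R)\subseteq X$. Then $s\notin B(v,R)$. Suppose that some $x'\in S\setminus\{x\}$ is within $2R$ of $v$. A shortest path from $v$ to $x'$ lies in $B(v,R)\cup B(x',R)$, so it avoids $s$. Continuing to the root of that cell gives $d^s(v,C)\le3R$.

In the remaining case $v\in U_X$. By the choice of $y$,
$$d_X(y,s)\ge d_X(y,c)-d_X(s,c)\ge d_X(v,c)-d_X(s,c)=d_X(v,s)>R.$$
As $B(y,R)\subseteq X$, this gives $s\notin B(y,R)$. Since $d(v,y)\le2R$, shortest paths from $v$ to $y$ and from $y$ to $c'$ lie in $B(v,R)\cup B(y,R)$. Hence $d^s(v,C)\le3R$. ∎

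#### 4.2.2. A tractable condition for each scenario

Fix $s$, a target radius $\rho$ and a bit $\beta$, which stands for $[s\notin C]$. For $v\ne s$, put $\rho_v=\rho-\beta\ell_{sv}$ if $v\sim s$, and $\rho_v=\rho$ otherwise. We only allow pairs $(\rho,\beta)$ for which all $\rho_v\ge0$. Let
$$B_v=\{w\ne s:d^s(v,w)\le\rho_v\}.$$
Call $v$ *critical* if $B_v\subseteq W_s$. Its *group* $\Gamma(v)$ is then the set of blocks meeting $B_v$, which is non-empty.

Choose a maximal set $P$ of critical vertices with pairwise disjoint groups. This choice does not depend on $C$. We say that $C$ *satisfies* $(s,\rho)$ if, for $\beta=[s\notin C]$, the pair $(\rho,\beta)$ is allowed and $C$ meets some block of $\Gamma(u)$ for each $u\in P$.

**Lemma 13.** *If $r^s(C)\le\rho$, then $C$ satisfies $(s,\rho)$. Conversely, if $C$ contains all chosen anchors and satisfies $(s,\rho)$, then $r^s(C)\le3\rho+4R$.*

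**Proof.** If $r^s(C)\le\rho$, then all $\rho_v$ are non-negative and $C$ meets every $B_v$. This proves the first statement.

For the converse, it suffices to show that $d^s(v,C)\le\rho_v+2\rho+4R$ for all $v\ne s$. If $v$ is not critical, then $B_v$ has a vertex outside $W_s$. Lemma 12 gives $d^s(v,C)\le\rho_v+4R$.

If $v$ is critical, then $\Gamma(v)$ shares a block with $\Gamma(u)$ for some $u\in P$. Thus $d^s(v,u)\le\rho_v+2R+\rho$. Some block meeting $B_u$ contains a shelter, so $d^s(u,C)\le\rho+2R$. Adding the two bounds proves the claim. ∎

We restrict $\rho$ to the $O(n^2)$ finite values $d^s(v,w)$ and $\ell_{sv}+d^s(v,w)$. These include $r^s(C^*)$.

**Lemma 14.** *Given a cell $X$, its anchors and an integer $k$, one can minimize $\sum_{s\in X}\rho_s$ in polynomial time. The minimum is over the targets $\rho_s$ and the sets $C\subseteq X$ of size $k$ that contain the anchors and satisfy every $(s,\rho_s)$.*

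**Proof.** Let $f(s,k,h)$ be the optimum restricted to $T_s$, with $k$ shelters of which the nearest to $s$ is at tree distance $h$. We put $h=\infty$ if $k=0$, so $h$ takes at most $n+1$ values. The block of a child $a$ in state $(k_a,h_a)$ contains a shelter exactly when $\ell_{sa}+h_a\le R$.

To compute the table of $s$, enumerate $(\rho,\beta)$, imposing $\beta=0$ if $s$ is an anchor. The groups of $P$ are disjoint, so the children can be ordered with each group consecutive. Scan the children in this order, choosing a state for each. Keep the minimum cost for each value of:

- the number of shelters so far;
- the least tree distance from $s$ to one of them;
- one bit recording whether the current group has been met.

The scan starts with cost $\rho$, and with a shelter on $s$ exactly when $\beta=0$. At the end of each group, discard the entries whose bit is 0 and reset the bit. This enforces exactly the required conditions, and all tables have polynomial size. ∎

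**Theorem 3.** *On arbitrary graphs with arbitrary positive lengths, one can compute in polynomial time a feasible set $C$ with*
$$\mathbb E(C)\le3\,\mathrm{OPT}+4\,r(C^*)\le7\,\mathrm{OPT}.$$
*On graphs of bounded degree, the ratio 5 is achievable. Both statements remain true for arbitrary positive scenario probabilities.*

**Proof.** For each cell and each $k\le p$, apply Lemma 14 to all pairs of anchors and keep the best result. Distribute at most $p$ shelters among the cells by the usual knapsack recursion, minimizing $\sum_s\rho_s$.

By Lemma 13, one admissible choice is $C^*$, with anchors in $C^*$ and targets $r^s(C^*)$. The computed targets therefore have average at most OPT. The second part of Lemma 13 gives $\mathbb E(C)\le3\,\mathrm{OPT}+4R$. In particular $C$ is feasible, and $R\le\mathrm{OPT}$ gives the ratio 7.

For bounded degree, require $C$ to meet the group of every critical vertex. The scan in Lemma 14 now records the set of blocks met, which has a bounded number of values. A critical vertex is then within $\rho_v+2R$ of $C$ in $G-s$, and any other vertex is within $\rho_v+4R$. Hence $r^s(C)\le\rho_s+4R$, which gives the ratio 5.

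For probabilities $\pi_s$, minimize $\sum_s\pi_s\rho_s$ instead. The argument is unchanged. ∎

## 5. Conclusion

On subgrids with unit lengths, the approximation threshold of Min P$p$CP is 2. A constant ratio is achievable without any assumption on degrees, lengths or probabilities.

Two gaps remain. For unit lengths and degree at most 3, the threshold on subgrids lies between $3/2$ and 2. For general instances, it lies between 2 and 7. We also do not settle the exact complexity on trees, left open in [DHM20].

## Appendix. Proof of Lemma 9

Take a shortest-path tree of $G$ rooted at $o$, and extend $G$ to a plane triangulation. Join two faces when they share an edge outside the tree. This gives a tree $T^*$ of degree at most 3. The *bag* of a face is the union of the tree paths from its three corners to $o$.

These bags form a tree decomposition of $G$ (see [Epp00]): every edge lies in a bag, and the bags containing a given vertex form a subtree. Assign each vertex to one incident face, so that a face receives at most three vertices.

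The top of the hierarchy is a balanced binary tree on the slabs. Its nodes need no fences. Inside a slab $X$, each node is given by a subtree $\Theta$ of $T^*$, starting with $T^*$ itself. The node is the set $Y$ of vertices of $X$ assigned to $\Theta$. Let $m=\lceil\varepsilon^{-4}\rceil\ge12$. While $|Y\cap N|>m$, we split $\Theta$ by deleting an edge. This ensures (a).

Consider a tree of degree at most 3, with at least two nodes, node weights at most 3 and total weight $w$. It has an edge whose deletion leaves weight at most $2w/3+1$ on each side: take the edge from a weighted centroid to its heaviest branch. We use this rule alternately with two weights. The first counts the assigned vertices of $N\cap X$, and the second counts the incident edges of $T^*$ that leave $\Theta$.

A split of the first kind turns $b$ leaving edges into at most $b+1$. A split of the second kind turns $b$ into at most $2b/3+2$. By induction there are never more than 9.

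Every two levels, $|Y\cap N|$ shrinks by a factor at least $4/3$, so the depth is $O(\log n)$. Moreover, a vertex belongs to at most two nodes of its slab with $m(4/3)^i<|Y\cap N|\le m(4/3)^{i+1}$. Summing over $i\ge0$ shows that $O(|N|/m)$ splits occur inside the slabs in total.

For a node $Y$, take the faces of $\Theta$ incident to leaving edges. Its fences are the intersections with $X$ of the root paths in their bags. There are at most 27 of them. The distance from $o$ increases along a root path, so each fence is a path of length at most $qR$. This proves (b).

Let $uv$ be an edge with $u\in Y$ and $v\in X\setminus Y$. Some bag contains both ends. Hence one end occurs in bags both inside and outside $\Theta$. That end occurs in the bag of a face of $\Theta$ incident to a leaving edge, which proves (c).

Finally, a fence has at most $qR+1$ vertices, and $|N|=O(n/(\varepsilon^2R))$. Therefore
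$$|D|=O\!\left(\frac{|N|}{m}\cdot\frac R\varepsilon\right)=O(\varepsilon n),$$
which proves (d). ∎
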